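# Limits of the Clique Bound on Maximal Leakage in a Guessing Framework with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the two lower bounds and the greedy mechanism that Liu, Ding, Sadeghi and Rakotoarivelo proposed for maximal leakage in a guessing framework with $n$ independent sources. Their first bound is the logarithm of the clique number $\omega$ of a confusion graph. We show that $\omega$ is governed by the size $k$ of a largest acyclic set of sources unknown to the adversary. For binary sources, $\omega\le 2\binom{n}{\le k/2}$, which is best possible up to the factor $2$. Up to that factor, this extends Kleitman's diameter theorem to arbitrary side information. For sources over $q$ letters, every system has $\omega=q^k(1+O_n(1/q))$. We then construct systems with $n$ uniform bits and $n^{1+o(1)}$ users in which the clique bound and the polymatroidal bound are both $o(n)$, although every admissible mechanism leaks $n-o(n)$ bits. Finally, we give a system of $n$ bits, one of them biased, in which the optimal leakage is one bit and the greedy mechanism leaks more than $n-1-\log(n-1)$ bits, however ties are broken.

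## I. Introduction

We consider the privacy-utility problem introduced in [1]. A data curator broadcasts a randomized function of independent sources to users with side information, as in index coding [2]. Each user must decode some sources and improve its guess of the others, while the curator limits the maximal leakage [3] to an adversary. The authors of [1] bound the leakage from below by a clique number and by a polymatroidal linear program, and from above by a greedy mechanism. On 460 of 500 random systems with five sources, the mechanism came within a factor $1.2$ of the better lower bound. We ask how far these three results can be from the truth, and how far the clique bound can exceed the polymatroidal one.

Later work showed that, under zero-error decoding, the optimal maximal leakage is the logarithm of the fractional chromatic number of the confusion graph [4]. It also showed that the leakage rate in index coding with long uniform messages is a broadcast rate [5]. The closest earlier separation is due to Alon et al. [6, Section 3.1]. Their instances have broadcast rate $2$, while the binary confusion graph has fractional chromatic number $n+1$. On those instances, however, the clique bound is exact. Blasiak et al. [7] separated the broadcast rate from the acyclic bound of [2] by a polynomial factor. This does not by itself limit the clique bound, which can exceed the acyclic bound.

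We make three contributions.

1. We relate the clique number of every confusion graph to its acyclic sets (cf. Theorems 1 and 2). For binary sources, this determines the largest possible clique bound for a given acyclic number to within one bit. For a fixed system and a growing common alphabet, it determines the clique bound up to a vanishing error.
2. We prove a new lower bound on the leakage (cf. Lemma 4). With Theorem 1, it yields systems of uniform bits on which both bounds of [1] fall short by $(1-o(1))n$ bits (cf. Theorem 3). No additive gap can exceed $n$.
3. We show that the greedy mechanism can exceed the optimum by $(1-o(1))n$ bits (cf. Theorem 4).

The proof of Theorem 1 is a rank argument in the style of Haemers [8]. Huang, Klurman and Pohoata [9, Section 2] used the Croot–Lev–Pach lemma [10] to recover Kleitman's theorem [11] up to a factor $2$. Their polynomial is the special case of ours in which confusability means small Hamming distance. Our new step is to find such a polynomial for every side information pattern, where confusable words can be far apart.

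*Notation:* Logarithms are to base $2$, and $h$ is the binary entropy function. We write $[a]=\{1,\dots,a\}$, $[a:b]=\{a,\dots,b\}$ and $\binom{n}{\le s}=\sum_{0\le j\le s}\binom nj$. For $S\subseteq[n]$, we set $S^c=[n]\setminus S$ and $X_S=(X_j:j\in S)$.

## II. System Model and Problem Formulation

We use the model of [1]. The sources $X_1,\dots,X_n$ are independent and have full support on finite alphabets $\mathcal X_j$. The curator releases $Y$ through a mechanism $P_{Y|X_{[n]}}$.

**Privacy Metric:** The adversary knows $X_P$. With $Q=P^c$, the maximal leakage is

$$\mathcal L_{\max}=\log\sum_{x_P}P_{X_P}(x_P)\sum_y\max_{x_Q}P_{Y|X_{[n]}}(y|x_P,x_Q).\tag{1}$$

It satisfies $\mathcal L_{\max}\ge I(X_Q;Y|X_P)$ [1, Lemma 2].

**Utility Constraints:** User $i\in[m]$ knows $X_{A_i}$ and must decode $X_{W_i}$, where $W_i\subseteq A_i^c$. It also guesses $X_{G_i}$, where $G_i=A_i^c\setminus W_i$. A mechanism is *admissible* if, for every $i$,

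$$H(X_{W_i}|Y,X_{A_i})=0,\tag{2}$$

$$D_i\doteq\mathbb E\left[\log\frac{\max_{x}P_{X_{G_i}|Y,X_{A_i}}(x|Y,X_{A_i})}{\max_{x}P_{X_{G_i}}(x)}\right]\ge d_i.\tag{3}$$

Here $0\le d_i\le H_\infty(X_{G_i})$ is a given threshold.

**Privacy-Utility Tradeoff:** Let $\mathcal L^*$ be the infimum of $\mathcal L_{\max}$ over admissible mechanisms. Two lower bounds on $\mathcal L^*$ are proved in [1, Theorems 1 and 2].

Two realizations are *confusable* if, for some user $i$, they agree on $A_i$ and differ on $W_i$. Fixing $x_P$ and joining confusable realizations gives a graph $\Gamma(P)$ on $\mathcal X_Q$, which does not depend on $x_P$. Let $\omega$ be its clique number. The *clique bound* is $\mathcal L_{\rm cl}\doteq\log\omega$.

Call a function $g$ on the subsets of $[n]$ *feasible* if it is monotone and submodular, $g(\emptyset)=0$, and

$$g(G\cup W)-g(G)=H(X_W)\tag{4}$$

for all $i\in[m]$, $W\subseteq W_i$ and $G\subseteq A_i^c\setminus W$. Let $\Lambda(V,Z)$ be the minimum of $g(Z^c)-g(Z^c\cap V^c)$ over feasible $g$. The *polymatroidal bound* is

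$$\mathcal L_{\rm pm}\doteq\max\Big\{\Lambda(Q,P),\ \max_{i:G_i\subseteq Q}\big(d_i+H(X_{W_i\cap Q})+\Lambda(A_i\cap Q,P)\big)\Big\}.\tag{5}$$

*Remark 1:* If $P=\emptyset$ and all $d_i=0$, then $\mathcal L_{\rm pm}\le g([n])$ for every feasible $g$. Indeed, $g(A_i^c)\ge g(W_i)=H(X_{W_i})$, so every term in (5) is at most $g([n])$.

## III. Lower Bounds on the Privacy Leakage

We first determine how large the clique bound can be. We then derive a lower bound that can exceed both $\mathcal L_{\rm cl}$ and $\mathcal L_{\rm pm}$ by almost $n$ bits.

### A. Limits of the Bound Based on the Confusion Graph

**Definition 1.** An element $j\in T$ is *exposed in* $T$ if some user $i$ has $j\in W_i$ and $A_i\cap T=\emptyset$. A set is *acyclic* if each of its nonempty subsets has an exposed element. Let $\mathcal U$ be the family of acyclic subsets of $Q$, including $\emptyset$, and let $k$ be the largest size of a member of $\mathcal U$.

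When $m=n$ and $W_i=\{i\}$, these are the acyclic induced subgraphs of [2]. Three facts follow from the definition.

- **(F1)** Two realizations are confusable if and only if the set on which they differ has an exposed element.
- **(F2)** Every subset of an acyclic set is acyclic.
- **(F3)** If $j$ is exposed in $T$ and $U\subseteq T$ is acyclic, then $U\cup\{j\}$ is acyclic.

For (F3), note that $j$ is exposed in every subset of $T$ that contains it.

**Lemma 1.** For every $U\in\mathcal U$, we have $\omega\ge\prod_{j\in U}|\mathcal X_j|$ and $\mathcal L_{\rm pm}\ge H(X_U)$.

*Proof:* By (F1), the realizations with a fixed value outside $U$ form a clique. If $j$ is exposed in $U$, then (4) gives $g(U)=g(U\setminus\{j\})+H(X_j)$. By induction, $g(Q)\ge g(U)=H(X_U)$ for every feasible $g$. ∎

The following identity is the source of our upper bounds on $\omega$.

**Lemma 2.** For $x,x'\in\mathcal X_Q$, define

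$$\Phi(x,x')\doteq\sum_{U\in\mathcal U}(-1)^{|U|}\prod_{j\in U}\mathbf 1[x_j\ne x'_j].\tag{6}$$

For every clique $K$ of $\Gamma(P)$, the restriction of $\Phi$ to $K\times K$ is the identity matrix.

*Proof:* Let $T$ be the set on which $x$ and $x'$ differ. Then $\Phi(x,x')$ is the sum of $(-1)^{|U|}$ over the acyclic subsets $U$ of $T$. If $x=x'$, the sum is $1$.

If $x$ and $x'$ are confusable, let $j$ be exposed in $T$. By (F2) and (F3), adding or removing $j$ pairs off the acyclic subsets of $T$. The two sets in a pair have opposite signs, so the sum is $0$. ∎

In topological terms, the acyclic subsets of such a set $T$ form a cone, and a cone has reduced Euler characteristic zero.

**Theorem 1.** Every system satisfies

$$\omega\le\sum_{U\in\mathcal U}\prod_{j\in U}(|\mathcal X_j|-1).\tag{7}$$

If the sources are binary, then also

$$\omega\le\binom{|Q|}{\le\lfloor k/2\rfloor}+\binom{|Q|}{\le\lceil k/2\rceil-1}\le 2\binom{n}{\le k/2}.\tag{8}$$

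For all $0\le k\le n$, some binary system with these parameters has $\omega\ge\binom{n}{\le k/2}$.

*Proof:* By Lemma 2, $\omega$ is at most the rank of $\Phi$ over any field.

For (7), distinguish a symbol $0$ in each alphabet. Every function of $x_j$ is a linear combination of the constant $1$ and the indicators $\mathbf 1[x_j=a]$ with $a\ne0$. By (F2), every column of $\Phi$ therefore lies in the span of the functions $\prod_{j\in U}\mathbf 1[x_j=a_j]$, where $U\in\mathcal U$ and all $a_j\neq0$. The right side of (7) counts these functions.

For (8), we work over $\mathbb F_2$, where $\mathbf 1[x_j\ne x'_j]=x_j+x'_j$, and split monomials as in [10]. Expanding (6) gives a sum of terms

$$\prod_{j\in I}x_j\prod_{j\in J}x'_j,\qquad |I|+|J|\le k.$$

Group the terms with $|I|\le\lfloor k/2\rfloor$ according to $I$. Every other term has $|J|\le\lceil k/2\rceil-1$, and we group those according to $J$. Each group sums to a matrix of rank at most one, which proves (8).

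For the last claim, let $\mathcal H_{n,k}$ be the following system of uniform bits, with $P=\emptyset$ and all $d_i=0$. For each $k$-subset $W$ of $[n]$, one user wants $X_W$ and knows $X_{W^c}$. A nonempty set has an exposed element exactly when its size is at most $k$. Thus the largest acyclic sets have size $k$, and a Hamming ball of radius $\lfloor k/2\rfloor$ is a clique. ∎

*Remark 2:* Take any matroid of rank $k$ on $[n]$. Whenever $j$ is a coloop of its restriction to $T$, introduce a user who wants $X_j$ and knows $X_{T^c}$. The acyclic sets are then the independent sets. Hence (8) bounds every family of subsets of $[n]$ in which no two distinct members have a symmetric difference that is a union of circuits. Kleitman's theorem treats the uniform matroid.

It is noted in [1] that either lower bound can be the better one. For uniform bits, we can now quantify the largest advantage of the clique bound.

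**Corollary 1.** Every system of $n$ uniform bits satisfies

$$\mathcal L_{\rm cl}-\mathcal L_{\rm pm}\le n\log\tfrac54+1.$$

For every $n$, some such system has $\mathcal L_{\rm cl}-\mathcal L_{\rm pm}\ge n\log\frac54-\log(n+1)$.

*Proof:* Lemma 1 gives $\mathcal L_{\rm pm}\ge k$, and (8) gives

$$2^{-k}\omega\le2\sum_{s\le k/2}\binom ns4^{-s}\le2\,(5/4)^n.$$

Conversely, choose $s$ maximizing $\binom ns4^{-s}$. Then $s\le n/2$, and the maximum is at least $(5/4)^n/(n+1)$. In $\mathcal H_{n,2s}$ we have $\omega\ge\binom ns$. The function $g(S)=\min\{|S|,2s\}$ is feasible, so $\mathcal L_{\rm pm}\le2s$ by Remark 1. ∎

Over large alphabets, the cliques of Lemma 1 are asymptotically the largest in every system.

**Theorem 2.** For each $n$ there is a constant $c_n$ such that every system of $n$ sources, all with alphabet size $q$, satisfies

$$q^k\le\omega\le q^k+c_nq^{k-1}.$$

In particular, if the sources are also uniform, then $\mathcal L_{\rm cl}\le\mathcal L_{\rm pm}+\log(1+c_n/q)$.

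The lower bound and the last sentence follow from Lemma 1. The upper bound is proved in Appendix A.

*Remark 3:* The error term cannot be dropped, however large $q$ is. Let $n=4$ and $P=\emptyset$, and let the pairs $(W_i,A_i)$ be

$$(\{1\},\{3\}),\quad(\{1\},\{4\}),\quad(\{2\},\{1,3,4\}),\quad(\{3,4\},\{1,2\}).$$

The set $\{3,4\}$ is acyclic, while $\{2,3\}$, $\{2,4\}$ and $\{1,3,4\}$ have no exposed element. Thus $k=2$. The words $(a,b,0,0)$ with $a\ne0$, together with all words $(0,0,b,0)$ and $(0,0,0,b)$, form a clique of size $q^2+q-1$.

### B. Lower Bound Based on Randomized Decoding Orders

In this subsection, the sources are uniform bits and $P=\emptyset$.

**Definition 2.** A set $S\subseteq[n]$ is *protected* if, for every $W\subseteq S$ with $1\le|W|\le2$, some user wants $X_W$ and knows exactly $X_{S\setminus W}$. A $(t,M)$*-labeling* of $S$ gives its elements distinct labels from $[t]\times[M]$. For $\mathbf a\in[M]^t$, let $S(\mathbf a)$ be the set of elements of $S$ whose label has the form $(j,a_j)$.

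A protected set is a copy of the instance in [6, Section 3.1]. Its users can recover any two erased bits. The next lemma shows that, because the sources are binary, $t$ randomly placed erasures also leave little uncertainty when $M$ is much larger than $2^t$.

**Lemma 3.** Let $S$ be protected and $(t,M)$-labeled. Every mechanism satisfying (2) obeys

$$\frac1{M^t}\sum_{\mathbf a\in[M]^t}H\big(X_{S(\mathbf a)}\,\big|\,X_{S\setminus S(\mathbf a)},Y\big)\le\log\Big(1+\frac{2^t}{M}\Big).$$

*Proof:* Fix $y$, and let $\mathcal C$ be the support of $X_S$ given $Y=y$. Distinct words of $\mathcal C$ differ in at least three positions. Otherwise, the user who wants the differing positions would violate (2).

For $z\in\mathcal C$, let $\nu(z,\mathbf a)$ be the number of words of $\mathcal C$ that agree with $z$ outside $S(\mathbf a)$. Each such word other than $z$ is obtained by choosing a nonempty $J\subseteq[t]$ and flipping the positions labeled $(j,a_j)$ for $j\in J$. All of these positions must exist in $S$.

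Fix $J$, an index $j_0\in J$, and all entries of $\mathbf a$ except $a_{j_0}$. At most one value of $a_{j_0}$ produces a word of $\mathcal C$, because two values would produce words at distance two. For uniformly random $\mathbf a$, it follows that

$$\mathbb E_{\mathbf a}\,\nu(z,\mathbf a)\le1+2^t/M\qquad\text{for every }z\in\mathcal C.$$

Entropy is at most the logarithm of the support size, so

$$H\big(X_{S(\mathbf a)}\,\big|\,X_{S\setminus S(\mathbf a)},Y=y\big)\le\mathbb E\big[\log\nu(X_S,\mathbf a)\,\big|\,Y=y\big].$$

Average over $\mathbf a$, apply Jensen's inequality, and then average over $y$. ∎

**Lemma 4.** Let $S_1,\dots,S_b$ be protected, $(t,M)$-labeled sets that cover $[n]$. Suppose that, for every $\mathbf a\in[M]^t$, the sets can be ordered so that each source belongs to $S_u(\mathbf a)$, where $S_u$ is the first set containing it. Then

$$\mathcal L^*\ge n-b\log\Big(1+\frac{2^t}{M}\Big).$$

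*Proof:* Fix an admissible mechanism, a vector $\mathbf a$, and the corresponding order. Let $N_u$ be the set of sources that first appear in $S_u$. Then

$$
\begin{aligned}
H(X_{[n]}|Y)&\le\sum_uH\big(X_{N_u}\,\big|\,X_{S_u\setminus N_u},Y\big)\\
&\le\sum_uH\big(X_{S_u(\mathbf a)}\,\big|\,X_{S_u\setminus S_u(\mathbf a)},Y\big).
\end{aligned}
$$

The first inequality is the chain rule with some conditioning removed. The second follows from $N_u\subseteq S_u(\mathbf a)$. Averaging over $\mathbf a$ and applying Lemma 3 gives $H(X_{[n]}|Y)\le b\log(1+2^t/M)$. Finally, $\mathcal L_{\max}\ge I(X_{[n]};Y)=n-H(X_{[n]}|Y)$. ∎

It remains to meet the ordering condition with only $o(n)$ protected sets. We overlap them as local constraints overlap in a Tanner code [12], and place each one along parabolas in an integer grid.

**Theorem 3.** For every integer $t\ge4$, there is an explicit system of $n$ uniform bits, with $P=\emptyset$ and all $d_i=0$, such that

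$$\mathcal L^*\ge(1-2^{-t})\,n,\qquad\mathcal L_{\rm pm}\le\frac{4n}{t},\qquad\mathcal L_{\rm cl}\le1+n\,h(2/t).$$

As $t\to\infty$, we have $\log n=(8+o(1))t^2$ and $m=n^{1+o(1)}$, and each user knows $n^{o(1)}$ sources. Hence $\mathcal L^*=n-o(n)$, while

$$\max\{\mathcal L_{\rm cl},\mathcal L_{\rm pm}\}=O\Big(\frac{n\log\log n}{\sqrt{\log n}}\Big).$$

*Proof:* Set $M=4^t$ and $L=4tM^2$. The sources are indexed by the pairs $(j,w)\in[t]\times[L]^{2t}$, so $n=tL^{2t}$.

For $j\in[t]$ and $a\in[M]$, let $p(j,a)\in\mathbb Z^{2t}$ have $a$ in position $2j-1$, $a^2$ in position $2j$, and zeros elsewhere. For each $u\in[1-M^2:L]^{2t}$, let $S_u$ consist of those pairs

$$\big(j,\;u+p(j,a)\big),\qquad j\in[t],\ a\in[M],$$

that index a source. Give the displayed pair the label $(j,a)$ in $S_u$. The users are exactly those needed to make every $S_u$ protected.

The number of these sets is

$$b=(L+M^2)^{2t}=\Big(1+\frac1{4t}\Big)^{2t}L^{2t}\le\frac{2n}{t}.$$

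Each has at most $tM$ elements, so $n\le m\le b(tM)^2$ and $|A_i|\le tM$. The size estimates follow.

*The optimal leakage.* The source $(j,w)$ belongs to exactly the sets $S_u$ with $u=w-p(j,a)$ for some $a\in[M]$, and its label there is $(j,a)$. Given $\mathbf a\in[M]^t$, order the sets by increasing value of

$$\theta(u)\doteq\sum_{j\in[t]}\big(2a_ju_{2j-1}-u_{2j}\big),$$

breaking ties arbitrarily. We have

$$\theta\big(w-p(j,a)\big)=\theta(w)-a_j^2+(a-a_j)^2.$$

Thus the first set containing $(j,w)$ is the one in which its label is $(j,a_j)$. Lemma 4 gives

$$\mathcal L^*\ge n-\frac{2n}{t}\log(1+2^{-t})\ge(1-2^{-t})\,n.$$

*The polymatroidal bound.* Identify the $tM$ labels with distinct elements of the field $\mathbb F$ of size $8^t$. Form a matrix over $\mathbb F$ with one column for each source and two rows for each $u$. Both rows vanish outside $S_u$. At a source in $S_u$, the first row has entry $1$, and the second has the label of that source in $S_u$.

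Let $g(S)$ be the rank of the columns in $S$. This function is monotone and submodular, and $g(\emptyset)=0$.

Consider a user $i$ arising from $S_u$ and a source $s\in W_i$. Since labels in $S_u$ are distinct, some combination of the two rows of $u$ is nonzero at $s$ and zero on $W_i\setminus\{s\}$. This combination also vanishes outside $S_u$, and hence on all of $A_i^c\setminus\{s\}$. Column $s$ is therefore outside the span of the other columns in $A_i^c$.

Adding the elements of $W\subseteq W_i$ one at a time now proves (4). By Remark 1, $\mathcal L_{\rm pm}\le g([n])\le2b\le4n/t$.

*The clique bound.* Lemma 1 gives $k\le4n/t$. By (8) and the standard estimate for the volume of a Hamming ball,

$$\mathcal L_{\rm cl}\le1+n\,h\big(k/2n\big)\le1+n\,h(2/t).\qquad∎$$

*Remark 4:* If each source is replaced by a block of $3t$ bits, the matrix above is a valid index code. The broadcast rate of these instances is therefore at most $4n/t$. Consequently, no lower bound on the broadcast rate can close the gap in Theorem 3, whichever information inequalities it uses.

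## IV. Privacy Mechanism Design

The greedy mechanism [1, Algorithm 1] maintains a partition of the realizations and releases the cell containing $X_{[n]}$. It starts from singletons. At each step, it considers the merges of two cells that preserve (2) and (3) and strictly reduce the leakage. It performs one that reduces the leakage most, and it stops when none is available. Let $\mathcal L_{\rm alg}$ be the leakage of its output.

This rule can use up all the slack in (3) on the adversary's most likely observation. It then fully discloses the sources under a less likely one.

**Theorem 4.** For every $n\ge4$, there is a system with one user, $n-1$ uniform bits and one biased bit such that $\mathcal L^*=\mathcal L_{\rm pm}=1$, whereas

$$\mathcal L_{\rm alg}>n-1-\log(n-1)$$

under every tie-breaking rule.

*Proof:* Let $X_1,\dots,X_{n-1}$ be uniform, and let $\Pr(X_n=1)=\epsilon\doteq1/(n-1)$. Set $P=\{n\}$. The user has $A_1=\emptyset$, $W_1=\{n\}$ and $d_1=1$, so $G_1=Q=[n-1]$.

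A partition satisfies (2) exactly when each cell lies within one of the halves $\{x_n=0\}$ and $\{x_n=1\}$. Let $c_0$ and $c_1$ be the numbers of cells in these halves. For a cell of size $s$, the ratio in (3) is $2^{n-1}/s$, the reciprocal of the probability of the cell given $X_n$. Thus

$$2^{\mathcal L_{\max}}=(1-\epsilon)c_0+\epsilon c_1,$$

$$D_1=(1-\epsilon)H(Y|X_n=0)+\epsilon H(Y|X_n=1).$$

The mechanism $Y=(X_1,X_n)$ has $D_1=1$ and $\mathcal L_{\max}=1$. Since (5) gives $\mathcal L_{\rm pm}\ge d_1=1$, we obtain $\mathcal L^*=\mathcal L_{\rm pm}=1$.

Now run the greedy algorithm. While the half $\{x_n=1\}$ is untouched, $D_1\ge\epsilon(n-1)=1$, so every merge within $\{x_n=0\}$ is allowed. Such a merge reduces $2^{\mathcal L_{\max}}$ by $1-\epsilon$. A merge in the other half reduces it by only $\epsilon<1-\epsilon$. The algorithm therefore merges within $\{x_n=0\}$ until $c_0=1$.

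At that point $D_1=1$. Any further merge strictly reduces $H(Y|X_n=1)$ and violates (3). The algorithm stops with

$$\mathcal L_{\rm alg}=\log\big(1-\epsilon+\epsilon2^{n-1}\big)>n-1-\log(n-1).\qquad∎$$

## V. Concluding Remarks

A system of $n$ bits leaks at most $n$ bits. Theorems 3 and 4 therefore show that, in the worst case, the lower bounds and the mechanism of [1] each leave asymptotically the largest possible additive room for improvement. Theorems 1 and 2 explain the limitation of the clique bound: a large clique forces a large acyclic set.

Several questions remain open. We do not know whether (8) can be sharpened to Kleitman's exact value, which would make $\mathcal H_{n,k}$ exactly extremal. The systems of Theorem 3 have many users per source, and we have not proved the same gap when $m=n$ and $W_i=\{i\}$. Finally, Theorem 3 is optimal as an additive gap only, and we have not determined the largest ratio of $\mathcal L^*$ to the better of the two lower bounds.

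## Appendix A: Proof of Theorem 2

If $k=0$, then $\Gamma(P)$ has no edges and $\omega=1$. Assume $k\ge1$. Let $N=|Q|$, let $K$ be a clique, and let $\mathcal B$ be the family of members of $\mathcal U$ of size $k$. We will associate pairwise disjoint subsets of $\mathcal X_Q$, each of size $q^{N-k}$, with all but $O_n(q^{k-1})$ members of $K$.

*Step 1: Almost every member of $K$ is identified by some $B\in\mathcal B$.*

For $S\subseteq Q$, let $J_S$ be the real $K\times K$ matrix with entries $\mathbf 1[x_S=x'_S]$. It is positive semidefinite and has rank at most $q^{|S|}$. Substitute $\mathbf 1[x_j\ne x'_j]=1-\mathbf 1[x_j=x'_j]$ into (6). Lemma 2 gives

$$I=\sum_{B\in\mathcal B}J_B+E,\tag{9}$$

where $E$ is a linear combination of the matrices $J_S$ with $|S|<k$. Hence $\operatorname{rank}E\le\rho\doteq2^Nq^{k-1}$.

Partition $K$ according to the value of $x_B$, and call each class with at least two members a *$B$-block*. Every vector $v$ in the span of the indicators of the $B$-blocks satisfies $v^{\mathsf T}J_Bv\ge2v^{\mathsf T}v$. By (9), every $v\in\ker E$ satisfies $v^{\mathsf T}J_Bv\le v^{\mathsf T}v$. The span thus meets $\ker E$ only in $0$, so there are at most $\rho$ blocks for each $B$.

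Let $K_0$ consist of the members of $K$ that lie in a $B$-block for every $B\in\mathcal B$. Suppose that $v\in\ker E$ is supported on $K_0$ and sums to zero on every block. Then $J_Bv=0$ for all $B$, and (9) forces $v=0$. Counting linear conditions gives

$$|K_0|\le(|\mathcal B|+1)\rho.\tag{10}$$

For each $x\in K\setminus K_0$, choose $B(x)\in\mathcal B$ such that no other member of $K$ agrees with $x$ on $B(x)$. Define the *cylinder* of $x$ as $\{z\in\mathcal X_Q:z_{B(x)}=x_{B(x)}\}$. It has $q^{N-k}$ elements.

Take a maximal collection of disjoint pairs in $K\setminus K_0$ such that the two cylinders of each pair intersect. The unpaired members have pairwise disjoint cylinders, so there are at most $q^k$ of them. In each pair $(x,x')$, the two words agree on $B(x)\cap B(x')$. This forces $B(x)\ne B(x')$.

Fix distinct $B,B'\in\mathcal B$, and let $\mathcal M$ be the set of chosen pairs $(x,x')$ with $B(x)=B$ and $B(x')=B'$. With $\gamma\doteq(2N)^{2N}$, we will show that

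$$|\mathcal M|\le\gamma^kq^{k-1}.\tag{11}$$

*Step 2: A cleaning operation.*

For a subfamily of $\mathcal M$, call a coordinate *varying* if it is not constant over all words in all of its pairs. We claim that every nonempty subfamily can be shrunk, by a factor of at most $\gamma$, so that its set $T$ of varying coordinates has an exposed element. The argument is in the spirit of Füredi's delta-system method [13].

Regard each pair as one word of length $2N$. While some nonconstant position has a value of relative frequency at least $1/(2N)$, keep only the pairs with that value there. This happens at most $2N$ times, so the family shrinks by a factor of at most $\gamma$.

Now draw two of the remaining pairs independently and uniformly. Let $x$ be the first word of one and $x'$ the second word of the other. They agree outside $T$.

For $j\in T$, there are two cases. Either both positions corresponding to $j$ are constant, with different values, or one of them takes every value with probability below $1/(2N)$. In both cases $\Pr(x_j=x'_j)<1/(2N)$. By the union bound, some outcome has $x$ and $x'$ differing exactly on $T$.

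These words are distinct members of $K$, because $B(x)\ne B(x')$. By (F1), $T$ has an exposed element.

*Step 3: Proof of (11).*

Suppose that (11) fails. We construct distinct $j_1,\dots,j_k\in B\cap B'$ in $k$ rounds. At the start of round $r$, the current family has more than $\gamma^{k-r+1}q^{k-r}$ pairs, and none of $j_1,\dots,j_{r-1}$ is varying.

Clean the family as in Step 2. Let $T_r$ be its set of varying coordinates, and let $j_r$ be exposed in $T_r$. Note that $T_1\supseteq\dots\supseteq T_r$.

More than $q^{k-r}$ pairs remain, and their first words have distinct restrictions to $B$. Hence all $k-r+1$ coordinates of $B\setminus\{j_1,\dots,j_{r-1}\}$ belong to $T_r$. Starting from this acyclic set, use (F3) to add $j_r,j_{r-1},\dots,j_1$ in turn. This shows that $B\cup\{j_r\}$ is acyclic, so $j_r\in B$ by the maximality of $k$. The same argument for the second words gives $j_r\in B'$.

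The two words of each pair therefore agree at $j_r$. Keep the pairs with the most frequent value there. This shrinks the family by a factor of at most $q$ and makes $j_r$ constant, as the next round requires.

After $k$ rounds we have $|B\cap B'|\ge k$, contradicting $B\ne B'$. This proves (11).

Combining (10) and (11), and using $|\mathcal B|\le2^N$ and $k\le N\le n$, we obtain

$$|K|\le q^k+(|\mathcal B|+1)\rho+2|\mathcal B|^2\gamma^kq^{k-1}\le q^k+c_nq^{k-1}.\qquad∎$$
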